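\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ro}{r_{opt}}
\newcommand{\tho}{\theta_{opt}}
\newcommand{\err}{\mathrm{err}}
\allowdisplaybreaks

\title{Tight Bounds for the Differentially Private\\ Minimum Enclosing Ball Problem, in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A differentially private algorithm for the Minimum Enclosing Ball (MEB) problem has to leave some input points uncovered. Given $n$ points in $\R^d$ and a constant-factor approximation to start from, the $\rho$-zCDP algorithm of Mahpud and Sheffet finds a ball of radius at most $(1+\gamma)\ro$ that misses $\tilde O(\sqrt d/(\gamma\sqrt\rho))$ points, in time $\tilde O(nd/\gamma^2)$. They asked whether the polynomial dependence of the number of missed points on $1/\gamma$ is necessary. We show that it is, and we find the exponent. Our algorithm misses $O(\sqrt{d/(\gamma\rho)})$ points, with no logarithmic factors, and runs in time $O(nd+n\sqrt{\rho d/\gamma})$. For $\gamma$ between $1/d$ and a small constant the running time is $O(nd)$, and we prove that the number of missed points is optimal up to a constant factor. In the same range we show that the optimal number in the local model is $\Theta(\sqrt{nd/(\gamma\rho)})$, again attained in time $O(nd)$.
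\end{abstract}

\section{Introduction and Related Work}
\label{sec:intro}

The Minimum Enclosing Ball (MEB) problem asks for the smallest ball $B(\tho,\ro)$ containing a given set $P$ of $n$ points in $\R^d$. In private data analysis such a ball is used to locate a cluster or to limit the sensitivity of later queries. A single point can determine the MEB, so a differentially private (DP) algorithm~\cite{DMNS06} cannot be required to cover all of $P$. One asks instead for a ball of radius at most $(1+\gamma)\ro$ that leaves few points uncovered. We call the number of uncovered points the \emph{loss}.

Nissim, Stemmer and Vadhan~\cite{NSV16} gave a private $O(\sqrt{\log n})$-approximation for the more general $1$-cluster problem, and Nissim and Stemmer~\cite{NS18} reduced the factor to a constant. Ghazi, Kumar and Manurangsi~\cite{GKM20} reached the factor $1+\gamma$, with a running time whose exponent grows with $1/\gamma$. Mahpud and Sheffet~\cite{MS22} then gave a private fully polynomial-time approximation scheme (fPTAS) for the MEB problem. Starting from a constant-factor approximation, their algorithm has loss $\tilde O(\sqrt d/(\gamma\sqrt\rho))$ under $\rho$-zero-concentrated DP (zCDP), and it makes $\tilde O(1/\gamma^2)$ passes over the data. In the local model its loss is larger by a factor of $\sqrt n$. To our knowledge these are still the best published bounds for a private fPTAS; see~\cite{MOS26} for a recent account.

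On the negative side, Peter, Tsfadia and Ullman~\cite{PTU23} showed that a private $\lambda$-approximation for the $1$-cluster problem needs clusters of size $\tilde\Omega(\sqrt d/\lambda)$. This bound stays at about $\sqrt d$ as $\lambda$ tends to $1$. Mahpud and Sheffet asked whether the factor $1/\gamma$ in their loss can be replaced by $\mathrm{polylog}(1/\gamma)$, or whether there is a lower bound that is polynomial in $1/\gamma$.

\paragraph{Our Contribution and Organization.}
We answer this question in both the curator model and the local model. For $\gamma$ between $1/d$ and a small constant, and $n$ large enough for the bounds to be non-trivial, the optimal loss is
\[
\Theta\Big(\sqrt{\tfrac{d}{\gamma\rho}}\Big)\ \text{ in the curator model,}
\qquad
\Theta\Big(\sqrt{\tfrac{nd}{\gamma\rho}}\Big)\ \text{ in the local model.}
\]
In this range both of our algorithms run in time $O(nd)$, with a constant that does not depend on $\gamma$. Like the algorithm of~\cite{MS22}, they receive a constant-factor approximation as input, and the lower bounds hold even for algorithms that receive one. Table~\ref{tab:results} gives the bounds for general $\gamma$.

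\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Model & Reference & Loss & Time & Rounds\\
\midrule
Curator & \cite{MS22} & $\tilde O\big(\sqrt d/(\gamma\sqrt\rho)\big)$ & $\tilde O(nd/\gamma^2)$ & \\
 & Theorem~\ref{thm:curator} & $O\big(\sqrt{d/(\gamma\rho)}\big)$ & $O\big(nd+n\sqrt{\rho d/\gamma}\big)$ & \\
 & Theorem~\ref{thm:lower} & $\Omega\big(\min\{\sqrt{d/\gamma},d\}/\sqrt\rho\big)$ & any & \\
\midrule
Local & \cite{MS22} & $\tilde O\big(\sqrt{nd}/(\gamma\sqrt\rho)\big)$ & $\tilde O(nd/\gamma^2)$ & $\tilde O(1/\gamma^2)$\\
 & Theorem~\ref{thm:local} & $O\big(\sqrt{n(d+\log^2(2/\gamma))/(\gamma\rho)}\big)$ & $O(nd+n\log(2/\gamma))$ & $\tilde O(1/\gamma)$\\
 & Theorem~\ref{thm:lower} & $\Omega\big(\min\{\sqrt{d/\gamma},d\}\sqrt{n/\rho}\big)$ & any & any\\
\bottomrule
\end{tabular}
\caption{Bounds for $\rho\le1$ and constant failure probability. Time counts scalar operations. The lower bounds are capped at $\Omega(n)$.}
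\label{tab:results}
\end{table}

For $\gamma<1/d$ our algorithms still improve on~\cite{MS22} in both loss and time, but they no longer match the lower bounds. In the curator model the standard, inefficient, exponential mechanism matches our lower bound there up to a factor of $\log(1/\gamma)$. The lower bounds also hold under $(\epsilon,\delta)$-DP with inverse-polynomial $\delta$, where for $\gamma\ge 1/d$ the remaining gap is a factor of $\sqrt{\log(1/\delta)}$.

After the preliminaries in Section~\ref{sec:prelim}, Section~\ref{sec:pass} writes the MEB problem as the minimization of a function that is strongly convex in the center and a radius variable jointly. It then analyzes a single non-private pass over the points in random order. Section~\ref{sec:curator} builds the curator algorithm from partial passes whose lengths form a geometric series. Section~\ref{sec:local} gives the local algorithm. It keeps the update of~\cite{MS22}, a step towards the noisy mean of the far points, but uses decreasing step sizes as in B\u{a}doiu and Clarkson~\cite{BC03} and picks a new radius at every step. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:discussion} lists open problems.

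The lower bounds use the score method behind the van Trees inequality~\cite{GL95}, fingerprinting and score attacks~\cite{BUV14,CWZ23}, and Fisher information bounds for local privacy~\cite{BCO20}. The part specific to the MEB problem is the hard distribution. Gaussian points lie in a shell of relative width $1/\sqrt d$, which is too thick when $\gamma$ is small. We use a distribution whose shell has relative width $1/d$ and whose Fisher information is still of the Gaussian order.

\paragraph{Comparison with the ERM Baseline.}
As observed in~\cite{MS22}, private empirical risk minimization (ERM) with a hinge loss also gives a loss proportional to $\sqrt d/\gamma$. This reflects the private rate for convex functions. Our gain comes from the faster rate for strongly convex functions~\cite{BST14}. Our objective is a variant of the soft-margin ball of Tax and Duin~\cite{TD04}, or of the conditional value-at-risk formula of Rockafellar and Uryasev~\cite{RU00}, whose private minimization is studied in~\cite{Man26}.

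Off-the-shelf linear-time solvers do not suffice for this objective. For a target loss of order $k$, each point contributes a non-smooth term with Lipschitz constant of order $n/k$. The usual one-pass bound then contains a term $n/k^2$, which forces $k\ge\sqrt{n/\gamma}$. We avoid this term by using proximal steps, which move the iterate so little that a small increase of the radius pays for them. Several ingredients of this argument are borrowed. The phases are the restart and localization schemes of Feldman, Koren and Talwar~\cite{FKT20}; localization was also used for the private geometric median in~\cite{KLTY25}. Proximal steps for non-smooth private optimization appear in~\cite{BFTT19}. The stability argument follows~\cite{BE02,HRS16}, and stability was used to handle random orders in~\cite{SKM21}.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Notation.}
The input is a sequence $P=(x_1,\dots,x_n)$, and points are counted with multiplicity. We write $\|\cdot\|$ for the Euclidean norm (the operator norm for matrices), $\B=B(0,1)$ for the closed unit ball, $t_+=\max\{t,0\}$, and $\Pi_W$ for the projection onto a closed convex set $W$. Throughout, $\gamma\in(0,1)$, $\rho\in(0,1]$ and $\beta\in(0,1/2]$. Arithmetic operations and draws of scalar random variables take unit time. The constants are not optimized.

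\paragraph{The Starting Ball.}
The algorithm of~\cite{MS22} receives $r_0$ and $\theta_0$ with $\ro\le r_0\le4\ro$ and $\|\theta_0-\tho\|\le10\ro$. We need only a consequence of this: a public ball $B(\theta_0,D)\supseteq P$ with $D\le44\ro$ (take $D=11r_0$). After translating and scaling, this ball is $\B$. So from now on $P\subset\B$, which implies $\tho\in\B$ and $\ro\le1$. We set
\[
\alpha=\gamma/44^2
\]
and look for a radius $r$ with $r^2\le\ro^2+\alpha$. Any such radius satisfies $r\le(1+\gamma)\ro$.

Our algorithms first project each point onto the starting ball, so their privacy does not depend on any promise. Projection does not increase $\ro$. Hence, if the starting ball misses some points, as those computed privately in~\cite{NS18,MS22} may, their number is simply added to the loss.

\paragraph{Differential Privacy.}
Two inputs are neighbors if they differ in one entry. An algorithm $\cM$ is $(\epsilon,\delta)$-DP if $\Pr[\cM(P)\in A]\le e^\epsilon\Pr[\cM(P')\in A]+\delta$ for all neighbors $P,P'$ and all events $A$. It is $\rho$-zCDP if, for all neighbors and all $t>1$, the R\'enyi divergence of order $t$ between $\cM(P)$ and $\cM(P')$ is at most $t\rho$. We use the following facts from~\cite{BS16}.
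\begin{itemize}
\item Adding $\cN(0,\sigma^2I)$ to a function of $L_2$-sensitivity $G$ is $G^2/(2\sigma^2)$-zCDP.
\item The parameters $\rho$ add up under adaptive composition.
\item A $\rho$-zCDP algorithm is $M^2\rho$-zCDP with respect to a change of $M$ entries.
\item $(\epsilon,0)$-DP implies $\epsilon^2/2$-zCDP, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.
\end{itemize}
In the \emph{local model} user $i$ holds $x_i$. Each message is computed by one user from her point, her private coins and the transcript so far. The transcript also contains the public coins and the output, and it must be private as a whole. A user may speak any number of times.

\paragraph{Concentration.}
For $X\sim\cN(0,\sigma^2)$ we have $\Pr[|X|>t]\le2e^{-t^2/(2\sigma^2)}$. An $N\times d$ matrix $G$ of independent standard Gaussians has $\E\|G\|\le\sqrt N+\sqrt d$~\cite[Theorem 5.32]{Ver12}. We also use the following sampling bound.

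\begin{fact}
\label{fact:vc}
Let $S$ consist of $b$ entries of $P$, drawn uniformly without replacement. With probability at least $1-\beta$, every ball $B$ satisfies
$\big|\frac{|S\setminus B|}{b}-\frac{|P\setminus B|}{n}\big|=O\big(\sqrt{(d+\ln(1/\beta))/b}\big)$.
\end{fact}
For sampling with replacement this is the optimal VC bound~\cite{LLS01}, since balls have VC dimension $d+1$. Up to constants it is equivalent to $\E\exp(c\,bX^2)\le e^{O(d)}$, where $X$ is the largest deviation and $c>0$ is a constant. The function $\exp(c\,bX^2)$ is convex in the empirical measure, so its expectation is no larger without replacement~\cite{Hoe63,GN10}.

\section{A Non-Private Stable Pass for the MEB Problem}
\label{sec:pass}

Fix a positive integer $k$ with $6k\le n$. We describe a ball by a point $w=(\theta,s)$ of $W=\B\times[-1,3]$, where
\[
Q(w)=\|\theta\|^2+s\in[-1,4]
\]
plays the role of the squared radius. Under this classical lifting, the amount by which a point $x$ violates the ball is an affine function of $w$:
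\[
v_x(w)=\|x-\theta\|^2-Q(w)=\|x\|^2-\ip{\hat x}{w},\qquad \hat x=(2x,1),\quad \|\hat x\|\le\sqrt5 .
\]
The function $Q$ is not strongly convex, but it becomes so after composition with $\varphi(q)=(q+2)^2/2$. Define
\[
g(w)=\varphi(Q(w)),\qquad F(w)=g(w)+\frac1k\sum_{x\in P}(v_x(w))_+ .
\]
Let $w^*$ minimize $F$ on $W$ and let $F^*=F(w^*)$. For $\theta\in\B$, let $q(\theta)$ be the $6k$-th largest of the numbers $\|x-\theta\|^2$, $x\in P$. Each of these numbers is $4$-Lipschitz in $\theta\in\B$, and hence so is $q$.

\begin{claim}
\label{clm:g}
On $W$ we have $\frac14I\preceq\nabla^2g\preceq17I$, $\|\nabla g\|\le6\sqrt5$ and $\partial g/\partial s\le6$. Consequently $\|w-w^*\|^2\le8(F(w)-F^*)$ for all $w\in W$.
\end{claim}
\begin{proof}
The gradient is $(Q+2)(2\theta,1)$, and $1\le Q+2\le6$. The second derivative in direction $(u,b)$ is $2(Q+2)\|u\|^2+y^2$, where $y=2\ip\theta u+b$. This is at most $12\|u\|^2+5(\|u\|^2+b^2)$. It is also at least $2\|u\|^2+y^2$, while
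\[
\|u\|^2+b^2\le\|u\|^2+(|y|+2\|u\|)^2\le7\|u\|^2+3y^2\le4(2\|u\|^2+y^2).
\]
So $g$, and with it $F$, is $\frac14$-strongly convex on $W$. This gives the last statement.
\end{proof}

\begin{claim}
\label{clm:cover}
Every $w=(\theta,s)\in W$ satisfies $(q(\theta)-\ro^2)_+\le\frac12(F(w)-F^*)$.
\end{claim}
\begin{proof}
The point $(\tho,\ro^2-\|\tho\|^2)$ lies in $W$ and has no positive violation, so $F^*\le\varphi(\ro^2)$. At least $6k$ points have $v_x(w)\ge q(\theta)-Q(w)$. Since $\varphi$ is increasing and $6$-Lipschitz on $[-1,4]$,
\[
F(w)\ge\varphi(Q(w))+6\,(q(\theta)-Q(w))_+\ge\varphi(q(\theta)).
\]
The claim follows because $\varphi'\ge2$ on $[0,4]$.
\end{proof}

It therefore suffices to minimize $F$ up to an additive $O(\alpha)$. Algorithm~\ref{alg:pass} is the basic step.

\begin{algorithm}[ht]
\caption{StablePass$(P,k,w,N,\Delta)$}
\label{alg:pass}
\textbf{Input:} $n$ points $P\subset\B$, the integer $k$, a start $w\in W$, a length $N\le n$, a step size $\Delta\le1/17$.
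\begin{algorithmic}[1]
\State Set $\eta\gets\Delta k/n$ and $w^1\gets w$. Let $\pi$ be a uniformly random permutation of $[n]$.
\For{$t=1,\dots,N$}
\State $x\gets x_{\pi(t)}$ and $y\gets w^t-\eta\nabla g(w^t)$
\State $z\gets y+\min\{\Delta,\ (v_x(y))_+/\|\hat x\|^2\}\cdot\hat x$
\State $w^{t+1}\gets\Pi_W(z)$
\EndFor
\State \Return $\Pi_W\big(\bar w+(0,45\Delta)\big)$, where $\bar w=\frac1N\sum_{t=1}^Nw^t$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:pass}
For every $u\in W$, the output $w_{out}$ of Algorithm~\ref{alg:pass} satisfies
\[
\E F(w_{out})\le F(u)+\frac{n}{2\Delta kN}\|w-u\|^2+360\Delta .
\]
\end{theorem}

The proof rests on the following stability property, which will also give privacy.

\begin{lemma}
\label{lem:stable}
Run the loop of Algorithm~\ref{alg:pass} from the same start on two sequences of points of $\B$ that differ in one position. Then the two iterates are within distance $2\sqrt5\Delta$ at every time, and so are the two outputs.
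\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pass}]
Consider step $t$, and note that $\eta\le\Delta$. By convexity of $g$ and Claim~\ref{clm:g},
\[
\|y-u\|^2\le\|w^t-u\|^2-2\eta\,(g(w^t)-g(u))+180\eta^2 .
\]
Let $h=(v_x)_+$. The point $z$ minimizes $\Delta h(z)+\frac12\|z-y\|^2$ over $\R^{d+1}$. So $y-z$ is a subgradient of $\Delta h$ at $z$, and
\[
\|y-u\|^2\ge\|z-u\|^2+2\ip{y-z}{z-u}\ge\|z-u\|^2+2\Delta\,(h(z)-h(u)).
\]
Also $\|z-w^t\|\le6\sqrt5\eta+\sqrt5\Delta\le7\sqrt5\Delta$, so $h(z)\ge(v_x(w^t)-35\Delta)_+$. As $\|w^{t+1}-u\|\le\|z-u\|$, we obtain
\begin{equation}
\label{eq:step}
\eta g(w^t)+\Delta\,(v_x(w^t)-35\Delta)_+\le\eta g(u)+\Delta\,(v_x(u))_++\frac{\|w^t-u\|^2-\|w^{t+1}-u\|^2}2+90\eta^2 .
\end{equation}

The point $x=x_{\pi(t)}$ is not independent of $w^t$, since it cannot be one of the points already used. To handle this, fix $j\in[n]$ and let $\pi'$ be $\pi$ with positions $j$ and $t$ exchanged. The first $t-1$ entries of $\pi$ and $\pi'$ differ in at most one position. By Lemma~\ref{lem:stable}, $\|w^t(\pi)-w^t(\pi')\|\le2\sqrt5\Delta$. Since $\pi(j)=\pi'(t)$ and every $v_x$ is $\sqrt5$-Lipschitz,
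\[
\big(v_{x_{\pi(j)}}(w^t(\pi))-45\Delta\big)_+\le\big(v_{x_{\pi'(t)}}(w^t(\pi'))-35\Delta\big)_+ .
\]
The permutation $\pi'$ is uniform too. Taking expectations and averaging over $j$ gives
\begin{equation}
\label{eq:swap}
\E\Big[\frac1n\sum_{x\in P}(v_x(w^t)-45\Delta)_+\Big]\le\E\big(v_{x_{\pi(t)}}(w^t)-35\Delta\big)_+ .
\end{equation}

Define the convex function $G(w)=g(w)+\frac1k\sum_{x\in P}(v_x(w)-45\Delta)_+$. Take expectations in~\eqref{eq:step}, and use~\eqref{eq:swap} and $\Delta/n=\eta/k$. This yields
\[
\E G(w^t)\le F(u)+\frac{\E\|w^t-u\|^2-\E\|w^{t+1}-u\|^2}{2\eta}+90\eta .
\]
Averaging over $t$, we get $\E G(\bar w)\le F(u)+\|w-u\|^2/(2\eta N)+90\Delta$.

Finally, $w_{out}$ is obtained from $\bar w$ by raising the last coordinate by $45\Delta$ and truncating it at $3$. This raises $g$ by at most $270\Delta$. Moreover $(v_x(w_{out}))_+\le(v_x(\bar w)-45\Delta)_+$, because $v_x(\theta,3)\le0$ for all $x,\theta\in\B$. Hence $F(w_{out})\le G(\bar w)+270\Delta$.
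\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
The map $w\mapsto w-\eta\nabla g(w)$ is $1$-Lipschitz on the convex set $W$, because $0\preceq I-\eta\nabla^2g\preceq I$ for $\eta\le1/17$. The map $y\mapsto z$ is the proximal map of a convex function, so it is $1$-Lipschitz, as is $\Pi_W$. Thus a step on a common point does not increase the distance between the two runs. At the one position where the sequences differ, the runs have the same $y$, and each moves from it by at most $\sqrt5\Delta$. Averaging, shifting and projecting preserve the bound.
\end{proof}

\section{A Differentially Private fPTAS for the MEB Problem}
\label{sec:curator}

The curator algorithm is Algorithm~\ref{alg:meb}. It finds a center with Algorithm~\ref{alg:center} and then a radius with the noisy binary search of Algorithm~\ref{alg:radius}. Here and in the next section we set
\[
L=\lceil\log_2(10/\alpha)\rceil,\qquad R=\lceil\log_2(2/\beta)\rceil .
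\]
Algorithm~\ref{alg:center} needs $k=\Omega(1/\alpha)$, which exceeds our target loss when $\alpha d<\rho$. Algorithm~\ref{alg:meb} removes this restriction by working with several copies of each point.

\begin{algorithm}[ht]
\caption{DP-MEB}
\label{alg:meb}
\textbf{Input:} $n$ points $P\subset\B$ and parameters $\alpha,\beta,\rho$. Below, $C$ is a large absolute constant.
\begin{algorithmic}[1]
\State Set $M\gets\lceil\sqrt{\rho/(\alpha d)}\rceil$, and let $P'$ contain $M$ copies of each point of $P$.
\State Set $\rho'\gets\rho/(2RM^2)$, $k\gets\big\lceil C\big(1/\alpha+\sqrt{(d+R)/(\alpha\rho')}\big)\big\rceil$ and $K\gets6k$.
\If{$Mn<2K$} \Return $B(0,0)$ \EndIf
\For{each of $R$ repetitions}
\State $\theta\gets\text{DP-Center}(P',k,\rho')$
\State $(\tau,\tilde n)\gets\text{Radius}(P',\theta,K,L/(2\rho'))$, and record the ball $B(\theta,\sqrt{\tau+\alpha/2})$.
\EndFor
\State \Return the smallest recorded ball
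\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{DP-Center$(P,k,\rho')$}
\label{alg:center}
\begin{algorithmic}[1]
\State Set $J\gets\lceil\log_{16}(24/\alpha)\rceil$, $\Delta_0\gets64/k$ and $w_{-J}\gets0$.
\For{$j=-J,\dots,J$}
\State $N_j\gets\lceil2^{-|j|}|P|\rceil$ and $\rho_j\gets2^{-|j|}\rho'/3$
\State $\Delta_j\gets2^{|j|}\Delta_0$ if $j\le0$, and $\Delta_j\gets8^{-j}\Delta_0$ otherwise
\State $u_j\gets\text{StablePass}(P,k,w_j,N_j,\Delta_j)$
\State $w_{j+1}\gets\Pi_W(u_j+Z_j)$, where $Z_j\sim\cN\big(0,(10\Delta_j^2/\rho_j)I_{d+1}\big)$
\EndFor
\State \Return the first $d$ coordinates of $w_{J+1}$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Radius$(S,\theta,K,\sigma^2)$}
\label{alg:radius}
\textbf{Input:} points $S\subset\B$ with $|S|\ge2K$, and $\theta\in\B$. Write $c(i)=|\{x\in S:\|x-\theta\|^2\ge i\alpha/2\}|$.
\begin{algorithmic}[1]
\State Set $lo\gets0$, $hi\gets2^L$ and $\tilde n\gets|S|$.
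\For{each of $L$ steps}
\State $i\gets(lo+hi)/2$ and $\tilde c\gets c(i)+\cN(0,\sigma^2)$
\If{$\tilde c\ge2K$} $lo\gets i$ and $\tilde n\gets\tilde c$
\Else\ $hi\gets i$ \EndIf
\EndFor
\State \Return $\tau=lo\cdot\alpha/2$ and $\tilde n$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:curator}
Algorithm~\ref{alg:meb} is $\rho$-zCDP and runs in time $O\big((nd+n\sqrt{\rho d/\gamma})\log(1/\beta)\big)$. Given a starting ball, with probability at least $1-\beta$ it returns a ball $B(\theta,r)$ with $r\le(1+\gamma)\ro$ and
\[
|P\setminus B(\theta,r)|=O\left(\sqrt{\frac{(d+\log(1/\beta))\log(1/\beta)}{\gamma\rho}}\right).
\]
\end{theorem}

\subsection{Privacy Analysis}

\begin{lemma}
\label{lem:privacy}
Algorithm~\ref{alg:meb} is $\rho$-zCDP.
\end{lemma}
\begin{proof}
The permutations do not depend on the data, so we may fix them. Given $w_j$, Lemma~\ref{lem:stable} shows that $u_j$ has sensitivity $2\sqrt5\Delta_j$. So releasing $w_{j+1}$ is $\rho_j$-zCDP, and $\sum_j\rho_j\le\rho'$. A call to Radius makes $L$ counting queries, each of them $\rho'/L$-zCDP. The whole algorithm is therefore $2R\rho'$-zCDP with respect to $P'$, and $2R\rho'=\rho/M^2$. One entry of $P$ accounts for $M$ entries of $P'$, so group privacy completes the proof.
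\end{proof}

\subsection{Utility Analysis}

\begin{lemma}
\label{lem:center}
Let $C$ be a large enough constant, and suppose that $C(1/\alpha+\sqrt{d/(\alpha\rho')})\le k\le|P|/6$. Then the output $\theta$ of Algorithm~\ref{alg:center} satisfies $q(\theta)\le\ro^2+\alpha/2$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Let $a=\alpha/24$, so that $16^{-J}\le a$ and $2^J\le2a^{-1/4}$. Let
\[
V_j=\E\|Z_j\|^2=30(d+1)2^{|j|}\Delta_j^2/\rho' .
\]
Then $V_j=8^{|j|}V_0$ for $j\le0$, and $V_j=32^{-j}V_0$ for $j\ge0$. The assumption on $k$ gives $\Delta_0\le a/464$ and $V_0\le a$. In particular every $\Delta_j$ is at most $2^J\Delta_0\le1/17$. So Theorem~\ref{thm:pass} applies to each phase, conditionally on the earlier phases. Write $\err_j=\E F(u_j)-F^*$.

\emph{Phases $j\le0$.} Here $|P|/(2\Delta_jkN_j)\le1/128$, and we apply Theorem~\ref{thm:pass} with $u=w^*$. Since $\|w^*\|^2\le10$, we get $\err_{-J}\le1+360\cdot2^J\Delta_0$. For $-J<j\le0$ the noise $Z_{j-1}$ is centered and independent of $u_{j-1}$, so Claim~\ref{clm:g} gives $\E\|w_j-w^*\|^2\le8\,\err_{j-1}+V_{j-1}$. Therefore
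\[
\err_j\le\frac{\err_{j-1}}{16}+\frac{8^{|j|}V_0}{16}+360\cdot2^{|j|}\Delta_0 .
\]
Unrolling the recursion,
\[
\err_0\le16^{-J}+\sum_{i\ge0}16^{-i}\Big(\frac{8^iV_0}{16}+360\cdot2^i\Delta_0\Big)\le a+\frac{V_0}8+412\Delta_0 .
\]

\emph{Phases $j\ge1$.} Here $|P|/(2\Delta_jkN_j)\le16^j/128$, and we apply Theorem~\ref{thm:pass} with $u=u_{j-1}$. Since $\|w_j-u_{j-1}\|\le\|Z_{j-1}\|$,
\[
\err_j\le\err_{j-1}+\frac{16^jV_{j-1}}{128}+360\Delta_j=\err_{j-1}+\frac{2^{-j}V_0}4+360\cdot8^{-j}\Delta_0 .
\]
Summing over $j$ gives $\err_J\le\err_0+V_0/4+52\Delta_0\le3a$.

The last noise vector has $\E\|Z_J\|\le\sqrt{32^{-J}V_0}\le a$. Apply Claim~\ref{clm:cover} to $u_J$ and recall that $q$ is $4$-Lipschitz. We get
\[
\E\,(q(\theta)-\ro^2)_+\le\tfrac12\err_J+4\,\E\|Z_J\|\le6a=\alpha/4,
\]
and Markov's inequality finishes the proof.
\end{proof}

Call a run of Algorithm~\ref{alg:radius} \emph{accurate} if all of its $L$ noise terms have absolute value at most $K$.

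\begin{claim}
\label{clm:radius}
In an accurate run, the set $A=\{x\in S:\|x-\theta\|^2\ge\tau\}$ satisfies $K\le\tilde n/2\le|A|\le3\tilde n/2$, and the ball $B(\theta,\sqrt{\tau+\alpha/2})$ misses at most $3K$ points of $S$.
\end{claim}
\begin{proof}
The conditions $\tilde n\ge2K$, $|\tilde n-c(lo)|\le K$ and $c(hi)\le3K$ hold initially, because $c(0)=|S|$ and $2^L\alpha/2>4$. Every step preserves them. At the end $hi=lo+1$ and $|A|=c(lo)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curator}]
Privacy is Lemma~\ref{lem:privacy}. Since $1/(M\alpha)\le\sqrt{d/(\alpha\rho)}$, we have
\[
K/M=O\big(\sqrt{(d+R)R/(\alpha\rho)}\big).
\]
So it suffices to bound the loss by $3K/M$. This is immediate if $Mn<2K$, and we assume otherwise.

With probability at least $1-\beta/2$, all $RL$ noise terms in the calls to Radius have absolute value at most $\sqrt{L\ln(4RL/\beta)/\rho'}$. We have $L\ln(4RL/\beta)=O(L(R+\log L))=O(R/\alpha)$, so in this event all calls are accurate, provided $C$ is large. The set $P'$ has the same MEB as $P$. By Lemma~\ref{lem:center} applied to $P'$, with probability at least $1-2^{-R}\ge1-\beta/2$ some repetition has $q(\theta)\le\ro^2+\alpha/2$.

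Assume both events. By Claim~\ref{clm:radius}, every recorded ball misses at most $3K$ points of $P'$, and hence at most $3K/M$ points of $P$. The claim also gives $|A|\ge K=6k$, so $\tau\le q(\theta)$ in every repetition. Thus the smallest recorded ball has squared radius at most $\ro^2+\alpha$.

For the running time, note that $|P'|\ge2K\ge1/\alpha$. A pass of length $N$ takes time $O(Nd)$, since only the first $N$ entries of $\pi$ need to be drawn. The lengths in a call to DP-Center sum to at most $3|P'|+2J+1=O(|P'|)$. In a call to Radius, all the counts $c(i)$ can be computed by distributing the squared distances into $2^L=O(1/\alpha)$ buckets. The total time is $O(RMnd)$, and $Md\le d+\sqrt{\rho d/\alpha}$.
\end{proof}

\subsection{Very Small Approximation Parameters}

For $\gamma$ well below $1/d$, a standard use of the exponential mechanism~\cite{MT07} has smaller loss, at the price of exponential time. We record it for comparison with the lower bound.

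\begin{claim}
\label{clm:exp}
There is a $\rho$-zCDP algorithm that, given a starting ball, returns with probability at least $2/3$ a ball of radius at most $(1+\gamma)\ro$ and loss $O(d\log(2/\gamma)/\sqrt\rho)$.
\end{claim}
\begin{proof}
Let $\mathcal C\subset\B$ be an $\alpha/8$-net of $\B$ of size at most $(24/\alpha)^d$. Let $K=CL/\sqrt\rho$. We may assume $n\ge2K$, as otherwise $B(0,0)$ suffices. Run the search of Algorithm~\ref{alg:radius} on $P$ with $\sigma^2=L/\rho$, replacing $c(i)$ by its minimum over all centers in $\mathcal C$. This minimum has sensitivity $1$, so the search is $\rho/2$-zCDP. It is accurate with probability at least $5/6$.

In an accurate run $c(lo)>0$. Considering the net point nearest to $\tho$, we get $\tau\le\ro^2+\alpha/2$. Also $c(hi)\le3K$, so some center in $\mathcal C$ has loss at most $3K$ at radius $\sqrt{\tau+\alpha/2}$. The exponential mechanism with $\epsilon=\sqrt\rho$ is $\rho/2$-zCDP. With probability at least $5/6$ it selects a center whose loss at this radius is within $O(\log|\mathcal C|/\sqrt\rho)$ of the best.
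\end{proof}

\section{A Local-DP fPTAS for the MEB Problem}
\label{sec:local}

In the local model the iterates cannot be hidden, so we use a different method, Algorithm~\ref{alg:local}. Every user takes part in at most one iteration.

\begin{algorithm}[ht]
\caption{LDP-MEB}
\label{alg:local}
\textbf{Input:} $n$ users holding $P\subset\B$, and parameters $\alpha,\beta,\rho$.
\begin{algorithmic}[1]
\State Set $T\gets\lceil640/\alpha\rceil$, $b\gets\lfloor n/(RT)\rfloor$, $\Lambda\gets d+2L\ln(8RTL/\beta)$ and $K\gets\sqrt{b\Lambda/\rho}$.
\If{$b<4\Lambda/\rho$} \Return $B(0,0)$ \EndIf
\State Choose $RT$ disjoint groups of $b$ users uniformly at random.
\For{each of $R$ repetitions, in parallel, starting from $\theta^1=0$}
\For{$t=1,\dots,T$, each time with a new group $S$}
\State $(\tau,\tilde n)\gets\text{Radius}(S,\theta^t,K,bL/\rho)$. For each count, every user in $S$ sends her bit plus $\cN(0,L/\rho)$.
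\State Record the ball $B(\theta^t,\sqrt{\tau+\alpha/2})$.
\State Every $x\in S$ sends $Z_x=\mathbf 1[\|x-\theta^t\|^2\ge\tau]\,(x-\theta^t)+\cN(0,(4/\rho)I_d)$.
\State $\theta^{t+1}\gets\Pi_\B\big(\theta^t+\frac{4}{t+1}\cdot\frac1{\tilde n}\sum_{x\in S}Z_x\big)$
\EndFor
\EndFor
\State \Return the smallest recorded ball
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:local}
Algorithm~\ref{alg:local} is $\rho$-zCDP in the local model. It uses $O(\log(2/\gamma)/\gamma)$ rounds and total time $O(nd+n\log(2/\gamma))$. Given a starting ball, with probability at least $1-\beta$ it returns a ball $B(\theta,r)$ with $r\le(1+\gamma)\ro$ and
\[
|P\setminus B(\theta,r)|=O\left(\sqrt{\frac{n\,\big(d+\log(2/\gamma)\log(2/(\beta\gamma))\big)\log(1/\beta)}{\gamma\rho}}\right).
\]
\end{theorem}

Call an iteration \emph{wasteful} if its call to Radius is accurate and the ball it records has squared radius larger than $\ro^2+\alpha$. The main step of the proof is the following lemma.

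\begin{lemma}
\label{lem:local}
For any fixed choice of the groups, the probability that all $T$ iterations of a repetition are wasteful is at most $1/2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
A user sends $L$ noisy bits, each of them $\rho/(2L)$-zCDP. She also sends one vector of sensitivity $2$, which is $\rho/2$-zCDP. This proves the claims on privacy and time. There are $T(L+1)$ rounds.

The claimed loss is $O(\sqrt{nRT\Lambda/\rho})$. If $b<4\Lambda/\rho$, then $n\le5RT\Lambda/\rho$, and this bound is trivial. Otherwise $b\ge2K$, as Radius requires, and $b\ge n/(2RT)$.

Each of the $RTL$ counts has error larger than $K$ with probability at most $2e^{-\Lambda/(2L)}\le\beta/(4RTL)$. So all calls to Radius are accurate with probability at least $1-\beta/4$. With probability at least $1-\beta/4$, all $RT$ groups satisfy the conclusion of Fact~\ref{fact:vc} with failure parameter $\beta/(4RT)$. Given the groups, the repetitions are independent. So by Lemma~\ref{lem:local}, with probability at least $1-2^{-R}\ge1-\beta/2$ some iteration is not wasteful.

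Assume all three events. Then some recorded ball has squared radius at most $\ro^2+\alpha$. By Claim~\ref{clm:radius}, every recorded ball misses at most $3K$ points of its group. The number of points of $P$ that it misses is therefore at most
\[
n\Big(\frac{3K}b+O\big(\sqrt{\Lambda/b}\big)\Big)=O\big(n\sqrt{\Lambda/(b\rho)}\big)=O\big(\sqrt{nRT\Lambda/\rho}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $Y_t=\|\theta^t-\tho\|^2$ and $\eta_t=4/(t+1)$. Condition on everything up to the end of the call to Radius in iteration $t$, and suppose that this iteration is wasteful. Then $\tau>\ro^2+\alpha/2$, so every point $x$ of the set $A$ in Claim~\ref{clm:radius} satisfies
\[
2\ip{x-\theta^t}{\tho-\theta^t}=\|x-\theta^t\|^2+Y_t-\|x-\tho\|^2\ge Y_t+\alpha/2 .
\]
Let $z=\frac1{\tilde n}\sum_{x\in S}Z_x$. Its mean is $\frac1{\tilde n}\sum_{x\in A}(x-\theta^t)$, and $\frac12\le|A|/\tilde n\le\frac32$. Hence
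\[
2\ip{\E z}{\tho-\theta^t}\ge\tfrac12(Y_t+\alpha/2),\qquad
\E\|z\|^2\le3^2+\frac{4bd/\rho}{(2K)^2}\le10 .
\]
Since $\tho\in\B$, the projection does not increase the distance to $\tho$, and the conditional expectation of $Y_{t+1}$ is at most
\[
Y_t-\frac{\eta_t}2\Big(Y_t+\frac\alpha2\Big)+10\eta_t^2=\frac{t-1}{t+1}Y_t-\frac\alpha{t+1}+\frac{160}{(t+1)^2}.
\]

Put $\Phi_t=t(t-1)Y_t$. Let $I_t$ be the indicator that iterations $1,\dots,t$ are all wasteful, with $I_0=1$. It is determined by the information we conditioned on, and it is non-increasing in $t$. Multiplying the last bound by $t(t+1)I_t$ gives
\[
\E[I_t\Phi_{t+1}]\le\E[I_{t-1}\Phi_t]-\alpha t\Pr[I_T=1]+160 .
\]
Sum over $t\le T$ and use $\Phi_1=0$ and $\Phi_{T+1}\ge0$. We get $\frac12\alpha T^2\Pr[I_T=1]\le160T$, so $\Pr[I_T=1]\le320/(\alpha T)\le1/2$.
\end{proof}

\section{Lower Bounds for the MEB Problem}
\label{sec:lower}

We treat both models together. Let $\nu=1$ in the curator model and $\nu=n$ in the local model.

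\begin{theorem}
\label{thm:lower}
There is a constant $c>0$ such that the following holds for all $n,d\ge1/c$, $\gamma\le c$ and $\rho\le1$. Let $\cM$ be a $\rho$-zCDP algorithm for $n$ points in $B(0,2)\subset\R^d$. Suppose that on every input with $\frac12\le\ro\le1$, with probability at least $2/3$, it returns a ball of radius at most $(1+\gamma)\ro$ and loss at most $k$. Then
\[
k\ge c\cdot\min\Big\{n,\ \sqrt{\nu/\rho}\cdot\min\big\{\sqrt{d/\gamma},\,d\big\}\Big\}.
\]
The same holds, with $\rho=\epsilon^2$, if $\cM$ is instead $(\epsilon,\delta)$-DP with $\epsilon\le1$ and $\delta\le\epsilon^4/(nd)^2$.
\end{theorem}

For all these inputs, $\theta_0=0$ and $r_0=1$ form a valid start in the sense of~\cite{MS22}. So the theorem applies to algorithms that are given a start.

\paragraph{The hard distribution.}
Let $f$ be the probability density on $\R^d$ proportional to $(1-\|y\|^2)_+^4$. It is continuously differentiable and supported on $\B$. Its score is $\xi(y)=-\nabla\ln f(y)=8y/(1-\|y\|^2)$. For $y\sim f$, the variable $U=1-\|y\|^2$ has the $\mathrm{Beta}(5,d/2)$ distribution, and $\|\xi(y)\|^2=64(1-U)/U^2$. Writing $\mathrm B$ for the Beta function, we have for $d\ge4$
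\begin{gather*}
\E U=\frac5{5+d/2}\le\frac{10}d,\qquad
\E\|\xi(y)\|^2=64\,\frac{\mathrm B(3,d/2+1)}{\mathrm B(5,d/2)}=\frac43d(d+8)\le4d^2,\\
\E\|\xi(y)\|^4=64^2\,\frac{\mathrm B(1,d/2+2)}{\mathrm B(5,d/2)}=O(d^4).
\end{gather*}
By rotational symmetry, $\E\xi(y)=0$ and $\E\ip{\xi(y)}h^2\le4d\|h\|^2$ for every fixed vector $h$.

Let $m\in[1,n]$ be a real parameter and let $p=m/n$. Draw $\mu,y_1,\dots,y_n$ independently from $f$. Form a set $S\subseteq[n]$ by including each index independently with probability $p$. Put $x_i=\mu+y_i$ for $i\in S$, and $x_i=0$ otherwise. Then $P\subset B(\mu,1)\subset B(0,2)$, and so $\ro\le1$.

The first lemma below says that the center of any good ball is close to $\mu$. The second says that a private algorithm is unlikely to find such a point.

\begin{lemma}
\label{lem:geometry}
There is a constant $C_1\ge1$ such that for $m\ge72$ the following holds with probability at least $5/6$. Every ball $B(\theta,r)$ with loss at most $m/4$ satisfies
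\[
r^2\ge1+\tfrac12\|\theta-\mu\|^2-C_1(1/m+1/d).
\]
\end{lemma}

\begin{lemma}
\label{lem:information}
There is a constant $C_2$ such that, for $d\ge4$ and under either privacy assumption of Theorem~\ref{thm:lower}, the center $\theta$ returned by $\cM$ satisfies
\[
\Pr[\|\theta-\mu\|\le\lambda]\le\lambda\Big(2+C_2\,m\sqrt{\rho/(\nu d)}\Big)\qquad\text{for all }\lambda>0 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Increasing $\gamma$ only weakens the hypothesis, so we may assume $\gamma\ge1/d$. For a constant $\kappa\in(0,1)$ to be chosen, let
\[
m=\min\big\{n,\ \kappa\sqrt{\nu d/(\gamma\rho)}\big\},\qquad
X=m\sqrt{\rho/(\nu d)},\qquad
\lambda^2=6\gamma+2C_1(1/m+1/d).
\]
Then $X^2\le\kappa^2/\gamma$, and also $X^2\le\kappa m\sqrt{\rho/(\nu d\gamma)}\le\kappa m$. Since $\lambda^2\le8C_1(\gamma+1/m)$, it follows that $\lambda^2X^2\le16C_1\kappa$. Fix $\kappa$ so that $C_2\sqrt{16C_1\kappa}\le1/4$. Next, $m\ge\min\{n,\kappa/\gamma\}\ge\kappa/c$. So we can fix $c\le\kappa/4$ small enough to ensure $m\ge72$ and $\lambda\le1/8$. Lemma~\ref{lem:information} now gives $\Pr[\|\theta-\mu\|\le\lambda]\le1/2$.

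Suppose that $k\le m/4$, and consider the event of Lemma~\ref{lem:geometry}. Applied to the MEB itself, that lemma gives $\ro^2\ge1-\lambda^2/2\ge1/4$, so the guarantee of $\cM$ applies. When $\cM$ succeeds, its ball has $r^2\le(1+\gamma)^2\le1+3\gamma$, and the lemma gives $\|\theta-\mu\|\le\lambda$. This happens with probability at least $\frac56\cdot\frac23>\frac12$, a contradiction. Hence $k>m/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
Let $Y$ be the matrix with rows $y_i$, $i\in S$. Let $\hat Y$ be the matrix with the same rows scaled to unit length, so that $\|Y\|\le\|\hat Y\|$. Multiplying the rows of $\hat Y$ by independent $\chi_d$ variables gives a standard Gaussian matrix $G$. Since $\E\chi_d\ge\sqrt{d/2}$, Jensen's inequality gives
\[
\sqrt{d/2}\;\E\|\hat Y\|\le\E\|G\|\le\E\sqrt{|S|}+\sqrt d\le\sqrt m+\sqrt d .
\]
By the inequalities of Chebyshev and Markov, each of the following fails with probability at most $1/18$:
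\[
|S|\ge m/2,\qquad\sum_{i\in S}(1-\|y_i\|^2)\le180m/d,\qquad\|Y\|\le26\big(1+\sqrt{m/d}\big).
\]
Assume all three. A ball $B(\theta,r)$ with loss at most $m/4$ contains the points indexed by some $S'\subseteq S$ with $|S'|\ge m/4$. The mean $\bar y$ of the $y_i$ over $S'$ satisfies $\|\bar y\|^2\le\|Y\|^2/|S'|=O(1/m+1/d)$. With $z=\theta-\mu$,
\[
r^2\ge\frac1{|S'|}\sum_{i\in S'}\|y_i-z\|^2\ge1-\frac{720}d-2\ip{\bar y}z+\|z\|^2\ge1-\frac{720}d-2\|\bar y\|^2+\frac12\|z\|^2.\qedhere
\]
\end{proof}

For Lemma~\ref{lem:information}, let $Z$ be the output of $\cM$, which in the local model is the whole transcript. Let $\xi_i=\mathbf 1[i\in S]\,\xi(y_i)$ and $h_i=\E[\xi_i\mid\mu,Z]$. The next claim bounds what $Z$ reveals about a single score.

\begin{claim}
\label{clm:score}
For every $i$ we have $\E[\|h_i\|^2\mid\mu]=O(p^2\rho d)$.
\end{claim}
\begin{proof}
Fix $\mu$, regard $h_i$ as a function of $Z$, and let $H^2=\E\|h_i(Z)\|^2\le4d^2$. Draw a fresh $y\sim f$, and let $Z'$ be the output of $\cM$ when $x_i$ is replaced by $\mu+y$. The pair $(y,Z')$ has the law of $(y_i,Z)$ conditioned on $i\in S$. Write $\zeta(\cdot)=\ip{\xi(y)}{h_i(\cdot)}$. Then
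\[
H^2=\E\ip{\xi_i}{h_i(Z)}=p\,\E\zeta(Z').
\]
On the other hand $y$ is independent of $Z$, so $\E\zeta(Z)=0$ and $\E\zeta(Z)^2\le4dH^2$. For fixed $P$ and $y$, the variables $Z$ and $Z'$ are outputs of $\cM$ on neighboring inputs. Let $\omega$ and $\omega'$ be their densities with respect to a common measure.

\emph{The zCDP case.} The R\'enyi bound of order $2$ gives $\int(\omega'-\omega)^2/\omega\le e^{2\rho}-1\le7\rho$. By Cauchy--Schwarz, $\int\zeta\,(\omega'-\omega)\le(7\rho\int\zeta^2\omega)^{1/2}$. Averaging over $P$ and $y$, and using the concavity of the square root, we get $H^2\le p\sqrt{28\rho dH^2}$. So $H^2\le28p^2\rho d$.

\emph{The $(\epsilon,\delta)$ case.} Let $u=(\omega'-e^\epsilon\omega)_++(\omega-e^\epsilon\omega')_+$. Then $\int u\le2\delta$, $u\le\omega+\omega'$, and $|\omega'-\omega|\le(e^\epsilon-1)\omega+u\le2\epsilon\omega+u$. Applying Cauchy--Schwarz to each term and averaging as before,
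\[
\E\zeta(Z')\le2\epsilon\sqrt{\E\zeta(Z)^2}+\sqrt{2\delta\big(\E\zeta(Z)^2+\E\zeta(Z')^2\big)} .
\]
Here $\E\zeta(Z)^2\le16d^3$. Since $\E\|h_i\|^4\le\E\|\xi_i\|^4$, we also have
\[
\E\zeta(Z')^2=p^{-1}\E\ip{\xi_i}{h_i}^2\le p^{-1}\E\|\xi_i\|^4=\E\|\xi(y)\|^4=O(d^4).
\]
Thus $H^2\le4p\epsilon\sqrt d\,H+O(p\sqrt\delta\,d^2)$. As $\sqrt\delta\le\epsilon^2/(nd)\le p\epsilon^2/d$, this gives $H^2=O(p^2\epsilon^2d)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:information}]
Let $\psi$ be the projection onto $B(0,\lambda)$. It is Lipschitz and $\|\psi\|\le\lambda$. Its divergence at $z$ is $d$ if $\|z\|<\lambda$, and is $\lambda(d-1)/\|z\|\ge0$ if $\|z\|>\lambda$.

Given $S$, the joint density of $\mu$ and $(x_i)_{i\in S}$ is $f(\mu)\prod_{i\in S}f(x_i-\mu)$. As a function of $\mu$ it is continuously differentiable with compact support. Its logarithmic gradient is $-\xi(\mu)+\sum_i\xi_i$ where it is positive, and its gradient vanishes elsewhere. Given $P$, the center $\theta$ is independent of $(\mu,S)$. We may therefore fix $S$, $P$ and $\theta$, integrate by parts in $\mu$, and then average. This gives
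\[
d\cdot\Pr[\|\theta-\mu\|\le\lambda]\le\E\,(\operatorname{div}\psi)(\mu-\theta)=\E\Big\langle\psi(\mu-\theta),\ \xi(\mu)-\sum_i\xi_i\Big\rangle .
\]
Since $\theta$ is a function of $Z$, we may replace each $\xi_i$ by $h_i$. Hence
\begin{equation}
\label{eq:vt}
d\cdot\Pr[\|\theta-\mu\|\le\lambda]\le\lambda\Big(2d+\E\Big\|\sum_ih_i\Big\|\Big).
\end{equation}

In the curator model, Claim~\ref{clm:score} and the triangle inequality give $\E\|\sum_ih_i\|=O(np\sqrt{\rho d})=O(m\sqrt{\rho d})$.

In the local model, fix $\mu$. The pairs $(x_i,\xi_i)$ are independent. Given the earlier transcript, each message depends on only one user's point and coins. So the likelihood of a transcript is a product with one factor per user, and the pairs remain independent given $Z$. For $i\ne j$ it follows that $\E\ip{h_i}{h_j}=\E\ip{\xi_i}{\xi_j}=0$. Claim~\ref{clm:score} then gives $\E\|\sum_ih_i\|=O(\sqrt n\,p\sqrt{\rho d})=O(m\sqrt{\rho d/n})$.

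In both models the bound is $O(m\sqrt{\rho d/\nu})$, and~\eqref{eq:vt} proves the lemma.
\end{proof}

\begin{corollary}
\label{cor:tight}
Let $n,d\ge1/c$, $\rho\le1$ and $1/d\le\gamma\le c$. Given a starting ball, the optimal loss of a $\rho$-zCDP $(1+\gamma)$-approximation with success probability $2/3$ is $\Theta\big(\min\{n,\sqrt{\nu d/(\gamma\rho)}\}\big)$, and it is attained in time $O(nd)$. For $\gamma<1/d$, the optimal loss in the curator model is $\min\{n,d/\sqrt\rho\}$ up to a factor of $O(\log(1/\gamma))$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:lower} with Theorems~\ref{thm:curator} and~\ref{thm:local} at $\beta=1/3$. For $\gamma\ge1/d$ we have $\sqrt{\rho d/\gamma}\le d$ and $\log^2(2/\gamma)=O(d)$. The last statement follows from Theorem~\ref{thm:lower} and Claim~\ref{clm:exp}.
\end{proof}

\section{Discussion and Open Problems}
\label{sec:discussion}

Corollary~\ref{cor:tight} determines the cost of privately refining a constant-factor approximation of the MEB when $\gamma\ge1/d$. Taking $\gamma=1/d$ shows that a loss of $\sqrt{d/\rho}\cdot\mathrm{polylog}(d/\gamma)$ is impossible, whatever the running time.

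Several questions remain for $\gamma\ll1/d$. In the curator model we do not know the right power of $\log(1/\gamma)$, or whether loss $\tilde O(d/\sqrt\rho)$ can be reached in near-linear time. In the local model we do not know whether loss $\tilde O(d\sqrt{n/\rho})$ can be reached at all. Our local protocol uses $\tilde O(1/\gamma)$ rounds, and it is open how many rounds the optimal loss requires. Finally, our analysis compares with a ball that covers all of $P$. It does not address the $1$-cluster problem, where the best ball may ignore most of the input.

\end{document}
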